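# Two-Sided Error Estimates for the Secant Method with an Arbitrarily Large Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Secant method in Banach spaces under Lipschitz–type and center–Lipschitz–type conditions with constants $\ell\ge\ell_0$. We assume $\ell_0c+\sqrt{8\ell_0\eta}\le1$, where $c$ bounds the distance between the starting points and $\eta>0$ bounds the first step. No upper bound on $\ell$ is needed. We find the worst-case number of steps for a given accuracy, up to an additive constant depending only on $\ell_0\eta$ and $\ell_0c$. The best base $q$ in the Fibonacci-type error estimate of Argyros and Hilout obeys a power law: $1-q$ is comparable to $(\ell/\ell_0)^{-\alpha}$, with an explicit exponent $\alpha$. This exponent is strictly smaller when the secant equation is imposed. The lower bounds come from examples in the maximum norm, in dimension at most three, or at most eight with the secant equation.

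## RESUMEN

Estudiamos el método de la secante en espacios de Banach con constantes de tipo Lipschitz y centro–Lipschitz $\ell\ge\ell_0$. Si $\eta>0$ y $\ell_0c+\sqrt{8\ell_0\eta}\le1$, determinamos el número de pasos en el peor caso, salvo una constante aditiva que sólo depende de $\ell_0\eta$ y $\ell_0c$. Para la mejor base $q$ de la estimación de tipo Fibonacci, $1-q$ es comparable a $(\ell/\ell_0)^{-\alpha}$, con un exponente explícito que disminuye al imponer la ecuación de la secante.

## 1 Introduction

Our subject is the speed at which a solution $x^\star$ of

$$F(x)=0 \tag{1.1}$$

is approached by the Secant method

$$x_{n+1}=x_n-\delta F(x_{n-1},x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{1.2}$$

Here $F$ maps an open convex subset $\mathcal D$ of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$, and $\delta F(x,y)\in\mathcal L(\mathcal X,\mathcal Y)$ approximates its Fréchet derivative. With $A=\delta F(x_{-1},x_0)$, the available information is

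$$\|x_0-x_{-1}\|\le c,\qquad \|A^{-1}F(x_0)\|\le\eta, \tag{1.3}$$

$$\|A^{-1}(\delta F(x,y)-F'(z))\|\le\ell\,(\|x-z\|+\|y-z\|), \tag{1.4}$$

$$\|A^{-1}(\delta F(x,y)-F'(x_0))\|\le\ell_0\,(\|x-x_0\|+\|y-x_0\|), \tag{1.5}$$

for all $x,y,z\in\mathcal D$. Throughout, $\ell\ge\ell_0>0$, $\eta>0$ and $c\ge0$.

The case $\ell=\ell_0$ is classical [6], [12]. Convergence holds if $\ell c+2\sqrt{\ell\eta}\le1$, and Potra [12] gave error bounds that are attained by scalar quadratic equations. Argyros [1] used a separate center constant. Argyros and Hilout [2] then derived, by means of the Fibonacci numbers, an estimate of the form

$$\|x_n-x^\star\|\le C\,q^{\,p^n/\sqrt5},\qquad p=\frac{1+\sqrt5}{2}. \tag{1.6}$$

Their base satisfies $q\ge\ell c$, and their Lemma 2.1 forces $\ell c<1/2$. With their data $\ell_0=.1$, $\eta=.18$, $c=.185$, it therefore gives nothing once $\ell\ge2.71$. The majorizing sequences were refined further in [3], [4].

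A second line of work replaces the Lipschitz constant by weaker information and uses linearly convergent majorants. See Gutiérrez and Hernández [9] and Dubin [7] for Newton's method, and Hernández and Rubio [10] for the Secant method. We know of no matching upper and lower error bounds for large $\ell/\ell_0$ in either line of work.

We determine how far (1.6) can be improved under the assumption

$$\ell_0c+\sqrt{8\ell_0\eta}\le1. \tag{1.7}$$

This condition does not involve $\ell$, and it follows from the hypotheses of [2, Lemma 2.1] (Remark 3.5). We treat two cases. In case $\mathcal C$, as in [2], only (1.3)–(1.5) are required of $\delta F$. In case $\mathcal S$ we also require the secant equation

$$\delta F(x,y)(x-y)=F(x)-F(y). \tag{1.8}$$

Set

$$\gamma=\ell_0c,\qquad h=\frac{\ell_0\eta}{(1-\gamma)^2},\qquad \omega=1-\sqrt{1-4h},\qquad \kappa=\frac{\ell}{\ell_0},$$

so that (1.7) means $\gamma<1$ and $h\le1/8$. Set also

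$$\vartheta(s)=\begin{cases}\dfrac{2s}{1-s}&\text{in case }\mathcal C,\\[2mm]\dfrac{2s}{1-s^2}&\text{in case }\mathcal S,\end{cases}\qquad\theta=\vartheta(\omega)<1,\qquad\alpha=\frac{\log p}{\log(1/\theta)}. \tag{1.9}$$

Let $\mathcal E_n$ be the supremum of $\|x_n-x^\star\|$ over all problems of the given case (Definition 2.2). We prove that, under (1.7),

$$K^{-1}\theta^n\exp\left(-Kp^n\kappa^{-\alpha}\right)\le\ell_0\,\mathcal E_n\le K\theta^n\exp\left(-K^{-1}p^n\kappa^{-\alpha}\right) \tag{1.10}$$

for all $n\ge0$ and all $\kappa\ge1$. Here and below, $K\ge1$ denotes a constant depending only on $h$ and $\gamma$, whose value may change from line to line.

Thus (1.6) holds for every $\ell$, and its best base satisfies $1-q\asymp\kappa^{-\alpha}$. The secant equation makes no difference to the sharp bounds when $\ell=\ell_0$, but it changes the exponent $\alpha$. The lower bound in case $\mathcal S$ is realized by the standard divided difference

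$$\delta F(x,y)=\int_0^1F'(y+t(x-y))\,dt. \tag{1.11}$$

The best base is a worst-case version of the root convergence factor of [11]. A related potential for a fixed holomorphic function is studied in [8]. Our invariant-ball argument is in the tradition of [7], [9], [10]. Prescribing slow iterates first and fitting a function to them afterwards is a known strategy in optimization; see [5].

## 2 Semilocal Convergence Analysis and Upper Error Bounds

We begin with a fact about scalar sequences.

**Lemma 2.1.** *Let $\kappa\ge1$, $K_0\ge1$, $0<\theta<1$ and $\alpha=\log p/\log(1/\theta)$. Assume:*

$$0\le e_n\le K_0\theta^n\quad(n\ge0),\qquad e_{n+1}\le\tfrac32\kappa\,(e_{n-1}+e_n)\,e_n\quad(n\ge1).$$

*Then $e_n\le K_1\theta^n\exp(-p^n\kappa^{-\alpha}/K_1)$ for all $n\ge0$, where $K_1$ depends only on $K_0$ and $\theta$.*

**Proof.** Let $\nu$ be the least positive integer with $3\kappa K_0\theta^\nu\le\exp(-p)$. Then $\kappa\theta^\nu$ lies between two positive constants depending only on $K_0$ and $\theta$. So does $p^\nu\kappa^{-\alpha}=(\kappa\theta^\nu)^{-\alpha}$. This settles the case $n\le\nu$.

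The inequality $3\kappa e_{\nu+j}\le\exp(-p^j)$ holds for $j=0,1$. It follows for all $j$ by induction, since $p^{j+1}=p^j+p^{j-1}$. As $\theta^{-j}\exp(-p^j/2)$ is bounded in $j$, the assertion for $n=\nu+j$ follows. $\diamondsuit$

**Definition 2.2.** *Let (1.7) hold. A triplet $(F,x_{-1},x_0)$, together with its operator $\delta F$, belongs to $\mathcal C=\mathcal C(\ell,\ell_0,\eta,c)$ if:*

*($c_1$) $F$ is Fréchet–differentiable on the open convex set $\mathcal D$, and $x_{-1},x_0\in\mathcal D$;*

*($c_2$) $A$ has a bounded inverse, and (1.3)–(1.5) hold;*

*($c_3$) $\mathcal D$ contains the closed ball $\overline U$ with center $x_0$ and radius $1.3\,\eta/(1-\gamma)$.*

*It belongs to $\mathcal S$ if, in addition, (1.8) holds on $\mathcal D\times\mathcal D$.*

In [2, Definition 2.3], conditions (1.4) and (1.5) are printed with $A$ in place of $A^{-1}$. The proof there uses $A^{-1}$, as we do.

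**Theorem 2.3.** *Assume (1.7), and let the triplet belong to $\mathcal C$ or to $\mathcal S$. Then (1.2) is well defined, stays in $\overline U$ for $n\ge0$, and converges to the only zero $x^\star$ of $F$ in $\overline U$. Moreover,*

$$\|x_{n+1}-x^\star\|\le\tfrac{26}{27}\,\|x_n-x^\star\|\qquad(n\ge1), \tag{2.1}$$

*and, with the values of $\theta$ and $\alpha$ given by (1.9) for the class,*

$$\ell_0\|x_n-x^\star\|\le K\theta^n\exp\left(-K^{-1}p^n\kappa^{-\alpha}\right)\qquad(n\ge0). \tag{2.2}$$

**Proof.** *Normalization.* Put $J=F'(x_0)$. By (1.5), $\|I-A^{-1}J\|\le\gamma$. Hence $J$ is invertible, with

$$\|J^{-1}A\|\le\frac1{1-\gamma},\qquad\|J^{-1}A-I\|\le\frac{\gamma}{1-\gamma}.$$

Translate $x_0$ to $0$, and multiply the norm of $\mathcal X$ by $k=\ell_0/(1-\gamma)$. Define $T=I-J^{-1}F$ and $E(x,y)=I-J^{-1}\delta F(x,y)$. In the new norm, $\overline U$ has radius $R=1.3h\le.1625$, and

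$$\begin{gathered}\|T(0)\|\le h,\qquad\|E(x,y)\|\le\|x\|+\|y\|,\\ \|E(x,y)-T'(z)\|\le\kappa\,(\|x-z\|+\|y-z\|).\end{gathered} \tag{2.3}$$

In particular $T'(x)=E(x,x)$, so $\|T'(x)\|\le2\|x\|$ and

$$\|T(x)-T(y)\|\le(\|x\|+\|y\|)\,\|x-y\|.$$

With $E_n=E(x_{n-1},x_n)$, method (1.2) reads

$$x_{n+1}=T(x_n)+E_n(x_{n+1}-x_n). \tag{2.4}$$

*Convergence.* Write $r_n=\|x_n\|$ and $d_n=\|x_{n+1}-x_n\|$. As long as the iterates stay in $\overline U$, the operators $I-E_n$ with $n\ge1$ are invertible. From (2.4) and the identity

$$(I-E_{n+1})(x_{n+2}-x_{n+1})=T(x_{n+1})-T(x_n)-E_n(x_{n+1}-x_n)$$

we obtain, for $n\ge1$,

$$r_{n+1}\le h+r_n^2+(r_{n-1}+r_n)d_n,\qquad d_{n+1}\le\frac{r_{n-1}+2r_n+r_{n+1}}{1-r_n-r_{n+1}}\,d_n. \tag{2.5}$$

Put $t=(1-\gamma)h$ and $\varrho=h/(1-t)\le8h/7$. Then $r_1\le t$. Since $T(0)=J^{-1}Ax_1$, we have $\|T(0)-x_1\|\le h-t$. Therefore

$$d_1\le\frac{h-t+t^2}{1-t}=\varrho-t,\qquad r_2\le\varrho<R,$$

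and

$$d_2\le\frac{(\varrho+2t)(\varrho-t)}{1-t-\varrho}\le\frac{56}{41}\cdot\frac98\,\varrho^2\le2.01\,h^2.$$

Suppose that $n\ge2$, $r_{n-1},r_n\le R$ and $d_n\le2.01h^2$. Since $h\le1/8$, (2.5) gives

$$r_{n+1}\le h(1+1.69h+5.226h^2)<R,\qquad d_{n+1}\le\frac{4R}{1-2R}\,d_n\le\frac{26}{27}\,d_n.$$

By induction, the sequence is well defined and converges in $\overline U$. Its limit $x^\star$ is a fixed point of $T$ by (2.4). It is the only one in $\overline U$, because $2R<1$. The inequalities $\|x^\star\|\le h+\|x^\star\|^2$ and $\|x^\star\|\le R$ imply $\|x^\star\|\le\omega/2$.

*The linear rate.* Let $e_n=\|x_n-x^\star\|$. By (2.4),

$$e_{n+1}\le(r_n+\|x^\star\|)\,e_n+\|E_n\|\,d_n. \tag{2.6}$$

Using $d_n\le e_n+e_{n+1}$, we get (2.1). For $n\ge2$, put

$$\omega_n=2\max\{\|x^\star\|,r_{n-2},r_{n-1},r_n\}.$$

By (2.1), $\omega_n\le\min\{2R,\ \omega+K(26/27)^n\}$. Consequently,

$$\prod_{j=2}^n\vartheta(\omega_j)\le K\theta^n. \tag{2.7}$$

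In case $\mathcal C$, (2.6) gives $e_{n+1}\le\vartheta(\omega_n)e_n$.

In case $\mathcal S$, the secant equation turns (2.4) into

$$x_{n+1}=T(x_{n-1})+E_n(x_{n+1}-x_{n-1}).$$

Subtracting (2.4) for the preceding index, we find

$$x_{n+1}-x_n=E_n(x_{n+1}-x_{n-1})-E_{n-1}(x_n-x_{n-1}). \tag{2.8}$$

Put $m_n=e_{n-1}+d_{n-1}$. By (2.6), $e_n\le\omega_nm_n$ and $e_{n+1}\le\omega_nm_{n+1}$. By (2.8), $d_n\le\omega_n(e_{n+1}+m_n)$. Hence

$$m_{n+1}=e_n+d_n\le2\omega_nm_n+\omega_n^2m_{n+1},$$

that is, $m_{n+1}\le\vartheta(\omega_n)m_n$.

In both cases, (2.7) yields $e_n\le K\theta^n$.

*The superlinear rate.* At each point $z$ of the segment $[x^\star,x_n]$, (2.3) gives $\|E_n-T'(z)\|\le\kappa(e_{n-1}+e_n)$. Also,

$$(I-E_n)(x_{n+1}-x^\star)=T(x_n)-T(x^\star)-E_n(x_n-x^\star).$$

As $(1-2R)^{-1}\le3/2$, we get $e_{n+1}\le\frac32\kappa(e_{n-1}+e_n)e_n$ for $n\ge1$. Lemma 2.1 now gives (2.2). $\diamondsuit$

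## 3 Lower Error Bounds for the Secant Method

In the constructions below, $\|\cdot\|$ is the maximum norm or its induced operator norm, and $|\cdot|$ is the Euclidean norm. Operator norms can thus be checked row by row. We write $\mathbf 1=(1,\dots,1)$.

The first lemma gives a self-similar sequence which attains the linear rate found above.

**Lemma 3.1.** *Let $d=1$ in case $\mathcal C$ and $d=6$ in case $\mathcal S$. There is a signed permutation matrix $U$ of order $d$ with the following property. For $0<s\le1-1/\sqrt2$, there are a vector $\xi(s)$, smooth in $s$, and a matrix $B(s)$, such that $\|\xi(s)\|=1$, $\|B(s)\|\le s$, and the points $y_j=y_j(s)=\vartheta(s)^jU^j\xi(s)$ satisfy*

$$B(s)(y_1-y_0)=y_1-sUy_0. \tag{3.1}$$

*In case $\mathcal C$, $U^j\xi=(-1)^j$. In case $\mathcal S$, the first coordinate of $U^j\xi$ is $1,-s,-1,s$ for $j\equiv0,1,2,3\pmod 4$, and*

$$B(s)(y_0-y_{-1})=sU(y_0-y_{-1}). \tag{3.2}$$

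*In case $\mathcal S$, moreover, the polygon with vertices $y_j$ $(j\in\mathbb Z)$ is simple and avoids $0$, and its consecutive sides are not parallel.*

**Proof.** In case $\mathcal C$, take $U=-1$, $\xi=1$ and $B=s$.

In case $\mathcal S$, write $\vartheta=\vartheta(s)$ and $\tau=(1+s^2)/(1-s^2)$. Then $1+s\vartheta=\tau$ and $\vartheta-s=s\tau$. Put

$$\lambda=2\vartheta-s,\qquad\lambda_2=\vartheta\lambda,\qquad\lambda_1=\frac{s+\vartheta\lambda_2}{\tau}.$$

By monotonicity in $s$, we have $\vartheta\le.641$, $\lambda\le.99$, $\tau\le1.19$ and $\vartheta/\tau\le.54$. Define

$$Uv=(v_2,-v_1,v_4,v_5,v_6,v_3),\qquad\xi=(1,-s,\lambda,1,-s,\lambda_2).$$

For $f=(y_1-y_0)/\tau$ we compute

$$\begin{aligned}U^{-1}f&=(s,-1,0,-s,-1,\lambda_1),\\ f&=(-1,-s,-s,-1,\lambda_1,0),\\ U\xi&=(-s,-1,1,-s,\lambda_2,\lambda).\end{aligned}$$

Let $t_1,t_2$ solve $t_1+st_2=\lambda_1$ and $st_1+t_2=\lambda_2$. We have $t_1\ge0$, because $\lambda_1\ge.84s\ge s\lambda_2$. We have $t_2\ge0$, because $\lambda_2\ge6s^2$ and hence $s\lambda_1\le s^2+\lambda_2/2\le\lambda_2$. Finally,

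$$(1+s)(t_1+t_2)=\lambda_1+\lambda_2\le s+.641\times1.54<1+s.$$

Thus the matrix

$$Bv=s\left(v_2,\ v_4,\ -v_1,\ v_2,\ -t_1v_2-t_2v_4,\ -\tfrac\lambda2(v_1+v_4)\right)$$

has norm at most $s$. It satisfies $Bf=sU\xi$ and $BU^{-1}f=sf$, which are (3.1) and (3.2).

In the first two coordinates, $y_{j+1}$ arises from $y_j$ by a quarter turn and multiplication by $\vartheta<1$. The projected polygon is therefore a simple spiral which avoids $0$ and has perpendicular consecutive sides. The last assertion follows. $\diamondsuit$

The second lemma changes the mean derivative along a segment without changing the values on it.

**Lemma 3.2.** *Let $S=[u',u'']\subset\mathbb R^{1+d}$ have Euclidean length $L>0$. Let $0<\varepsilon\le1/16$ and $0<c_0\le1$. Let $S'$ be obtained from $S$ by removing a piece of length $4\varepsilon L$ at each end. Assume that $\Lambda:\mathbb R^{1+d}\to\mathbb R^d$ is linear, $\|\Lambda\|\le1$, and $\Lambda(u''-u')=0$.*

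*Then there is a smooth map $\psi:\mathbb R^{1+d}\to\mathbb R^d$, supported within Euclidean distance $c_0\varepsilon L$ of $S'$, such that:*

*(i) $\psi=0$ on $S$, and the mean of $\psi'$ over $S$ is $\Lambda$;*

*(ii) the $i$-th row of $\psi'(u)$ is $t_i(u)\Lambda_i+O(\varepsilon)$, with $0\le t_i(u)\le1$;*

*(iii) $\|\psi''\|=O(\varepsilon^{-2}L^{-1})$.*

*The implied constants depend only on $d$ and $c_0$.*

**Proof.** Choose a smooth cutoff $0\le\zeta\le1$ with the stated support, equal to $1$ on $S'$, and with $\|\zeta^{(j)}\|=O((\varepsilon L)^{-j})$ for $j=1,2$. Its mean $\bar\zeta$ over $S$ lies in $[1-8\varepsilon,1]$. With $a=\varepsilon^2L$, set

$$\psi_i(u)=\frac{a}{\bar\zeta}\,\zeta(u)\tanh\frac{\Lambda_i(u-u')}{a}.$$

The argument of $\tanh$ vanishes on $S$, which gives (i). Differentiation gives (ii) and (iii), since $0\le\tanh'\le1$ and $a\|\zeta'\|=O(\varepsilon)$. $\diamondsuit$

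We can now show that a single triplet matches (2.2), up to the constants, at every step.

**Theorem 3.3.** *Assume (1.7). For every $\ell\ge\ell_0$, each of the classes $\mathcal C$ and $\mathcal S$ contains a triplet with*

$$\ell_0\|x_n-x^\star\|\ge K^{-1}\theta^n\exp\left(-Kp^n\kappa^{-\alpha}\right)\qquad(n\ge0), \tag{3.3}$$

*where $\theta$ and $\alpha$ are given by (1.9) for that class. Here $\mathcal D=\mathcal X=\mathcal Y=\mathbb R^N$, with a multiple of the maximum norm. In case $\mathcal C$, $N\le3$. In case $\mathcal S$, $N\le8$ and $\delta F$ is given by (1.11).*

**Proof.** The example has three parts. A scalar equation places the solution at the largest possible distance from $x_0$. A block of $d$ equations follows the sequence of Lemma 3.1 until the error has size $1/\kappa$. A last scalar equation keeps the error from decaying too fast afterwards.

*Step 1. Reduction, and the first scalar equation.*

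Put $\sigma=\gamma/(1-\gamma)$. Call a pair $(T,E)$ on $\mathbb R^N$ *admissible with constant $\kappa$* if (2.3) holds everywhere and $E(-\sigma\mathbf 1,0)=-\sigma I$. For such a pair, take

$$F=I-T,\qquad\delta F=I-E,\qquad x_{-1}=-\sigma\mathbf 1,\qquad x_0=0.$$

Then $A^{-1}=(1-\gamma)I$ and $F'(0)=I$. After the norm is divided by $k=\ell_0/(1-\gamma)$, this triplet belongs to $\mathcal C$. It therefore suffices to bound from below the errors $e_n$ of (2.4) in the maximum norm.

Suppose that $\|T'(x)\|\le2\|x\|$ and that $T'$ is $2\kappa$-Lipschitz. Then the mean of $T'$ over $[x,y]$ satisfies both conditions on $E$ in (2.3). This choice of $E$ corresponds to (1.11), and it satisfies (1.8). We use it unless we say otherwise.

The scalar function $T(z)=h+z^2$ is admissible with constant $1$. Let $z_n$ be its iterates, and put $b=\omega/2$ and $a_n=b-z_n$. Then

$$a_{n+1}=\frac{a_{n-1}a_n}{1-z_{n-1}-z_n}=\frac{a_{n-1}a_n}{1-\omega+a_{n-1}+a_n}.$$

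So $a_n$ decreases strictly to $0$, and $a_{n+1}/a_n\to0$. Also $a_{n+1}\ge a_{n-1}a_n$ for $n\ge1$, whence $a_n\ge\exp(-Kp^n)$. This proves (3.3) for $\kappa$ in any bounded range depending only on $h$ and $\gamma$. It remains to treat large $\kappa$.

*Step 2. The prescribed points.*

From now on, constants implied by $O(\cdot)$ or by the word "comparable" depend only on $h$. Fix a sufficiently small $\beta>0$, depending only on $h$. Next fix $m\ge3$, depending on $h$ and $\gamma$, such that

$$a_m\le\beta^2,\qquad a_{n+1}\le\beta^{4+1/\beta}a_n\quad(n\ge m-1).$$

Put $\rho^+=\beta^2a_m$. The remaining parameter $\rho^->0$ is arbitrary, provided it is small enough in terms of $h$ and $\gamma$. No constant will depend on it. For $r>0$, define

$$g(r)=\left(\frac r{\rho^+}\right)^\beta+\left(\frac{\rho^-}r\right)^\beta,\qquad\mu(r)=\omega\,\max\{1-g(r),0\}^2.$$

The function $\mu$ has a Lipschitz derivative and is supported in $[\rho^-,\rho^+]$. Where $g<1$, we have

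$$\omega(1-2g)\le\mu\le\omega(1-g),\qquad r\mu'=O(\beta g),\qquad r^2\mu''=O(1). \tag{3.4}$$

Starting from $\rho_{m+1}=\beta^{1/\beta}\rho^+$, set

$$g_n=g(\rho_n),\qquad\varepsilon_n=\beta g_n,\qquad s_n=\mu(\rho_n),\qquad\rho_{n+1}=\vartheta(s_n)\rho_n.$$

Let $M$ be the last index with $\rho_M\ge\beta^{-1/\beta}\rho^-$. We may assume $M\ge m+10$. For $m<n\le M$ we have $g_n\le2\beta$. Also $g_{m+1}\ge\beta$.

Since $\rho_{n+1}\le\theta\rho_n$, each of the two terms of $g$ has a geometrically bounded sum over these indices. Hence $\sum g_n\le K$. As $\vartheta(s_n)=\theta(1-O(g_n))$, it follows that

$$K^{-1}\theta^n\le\rho_n\le K\theta^n\quad(m<n\le M),\qquad\rho^-\le\rho_M\le K\rho^-. \tag{3.5}$$

The choice of $m$ gives $a_{m+1}\le\varepsilon_{m+1}\rho_{m+1}$. The ratio of consecutive terms of $\varepsilon_n\rho_n$ is bounded below by a positive constant depending only on $h$. Hence

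$$a_n\le\varepsilon_n\rho_n\qquad(m<n\le M). \tag{3.6}$$

For $x=(z,v)\in\mathbb R\times\mathbb R^d$, we use the shifted variables

$$\hat v=v-\tfrac h2\mathbf 1,\qquad u=(z-b,\hat v).$$

In these variables, the iterates are to be

$$u_m=(-a_m,0),\qquad u_n=(-a_n,\hat v_n),\quad\hat v_n=\rho_nU^n\xi(s_n)\quad(m<n\le M). \tag{3.7}$$

Write $\Delta_n=u_{n+1}-u_n$ and $S_n=[u_{n-1},u_n]$.

*Step 3. A first operator.*

Take a smooth function $\phi$ with $\phi(0)=1$ which vanishes on $[1,\infty)$. Define $G=\Gamma+\Psi$, where

$$\Gamma(u)=\mu(|u|)\,U\hat v,\qquad\Psi(u)=\phi\!\left(\frac{4|u-u_m|^2}{a_m^2}\right)\frac{z_m-z_{m-1}}{z_{m+1}-z_{m-1}}\,\hat v_{m+1},$$

and $\Gamma(0)=0$. Set

$$T(z,v)=\left(h+z^2,\ \tfrac h2\mathbf 1+\min\{v,0\}^2+G(u)\right), \tag{3.8}$$

with the minimum and the square taken componentwise. The supports of $\Gamma$ and $\Psi$ are disjoint. They lie in $|u|\le2a_m$, where $v>0$ and $z>z_{m-1}$.

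On the support of $\Gamma$, write $g=g(|u|)$. By (3.4),

$$\Gamma'(u)=(0,\mu(|u|)U)+O(\beta g),\qquad\|\Gamma'(u)\|\le\omega-\omega g+O(\beta g). \tag{3.9}$$

There we also have $2\|x\|\ge\omega-2|u|\ge\omega-2\rho^+g$, and $\rho^+\le\beta$. Furthermore, $\Psi'=O(\rho_{m+1}/a_m)=O(\beta^2)$. For small $\beta$, therefore, $\|T'(x)\|\le2\|x\|$ everywhere. By (3.4), $T'$ is $K/\rho^-$-Lipschitz. Its mean over $[-\sigma\mathbf 1,0]$ is $-\sigma I$. So $T$ is admissible with constant $K/\rho^-$.

The first coordinates of its iterates are the numbers $z_n$. For the others, (2.4) gives $v_1=(1-\gamma)\frac h2\mathbf 1$, and then $\hat v_n=0$ for $2\le n\le m$. We use the notation $u_n$, $S_n$ for these early iterates too. On $S_m$, the map $\Gamma$ and the derivative $\partial\Psi/\partial v$ vanish. The $\hat v$-component of the next iterate is thus

$$\Psi(u_m)\left(1+\frac{z_{m+1}-z_m}{z_m-z_{m-1}}\right)=\hat v_{m+1}.$$

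Hence (3.7) is followed up to the index $m+1$.

*Step 4. The matrices needed to continue.*

For $m<n<M$, we seek linear maps $B_n:\mathbb R^{1+d}\to\mathbb R^d$ with

$$B_n\Delta_n=\hat v_{n+1}-G(u_n), \tag{3.10}$$

and, in case $\mathcal S$, also

$$B_n\Delta_{n-1}=G(u_n)-G(u_{n-1}). \tag{3.11}$$

If $r$ is comparable to $\rho_n$, then $g(r)=g_n(1+O(\beta))$ and $\mu(r)=s_n+O(\varepsilon_n)$. By (3.6) and the smoothness of $\xi$, it follows that

$$\begin{aligned}u_{n+j}&=\rho_n\left[(0,U^ny_j(s_n))+O(\varepsilon_n)\right],\\ G(u_{n+j})&=\rho_n\left[s_nU^{n+1}y_j(s_n)+O(\varepsilon_n)\right],\end{aligned}$$

for $j=-1,0,1$ with $n+j>m$.

By Lemma 3.1, the matrix $(0,U^nB(s_n)U^{-n})$ satisfies (3.10) up to an error $O(\varepsilon_n|\Delta_n|)$. In case $\mathcal S$, it satisfies (3.11) up to $O(\varepsilon_n|\Delta_{n-1}|)$ when $n\ge m+2$. The same holds when $n=m+1$: both sides of (3.11) are then $O(\rho_{m+1})$, while $\rho_{m+1}\le\varepsilon_{m+1}a_m$ and $|\Delta_m|$ is comparable to $a_m$.

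In case $\mathcal S$, the angle between $\Delta_{n-1}$ and $\Delta_n$ stays away from $0$ and $\pi$. For $n\ge m+2$, this follows from Lemma 3.1. For $n=m+1$, the first vector is almost parallel to the $z$-axis and the second is almost perpendicular to it.

A correction of norm $O(\varepsilon_n)$ therefore gives exact solutions $B_n$ in both cases, and

$$\|B_n\|\le\omega-\omega g_n+O(\beta g_n). \tag{3.12}$$

By (3.6) and $a_m\le\beta^2$, we also have

$$2z\ge\omega-O(\beta g_n)\quad\text{within distance }\varepsilon_n|\Delta_{n-1}|\text{ of }S_n. \tag{3.13}$$

*Step 5. Realizing the matrices $B_n$.*

In case $\mathcal C$, keep $T$. At the pairs of points corresponding to $(u_{n-1},u_n)$, $m<n<M$, replace the last row of $E$ by $B_n$. By (3.12) and (3.13), $\|B_n\|\le z_{n-1}+z_n$, so the center condition in (2.3) is preserved. The change in $E$ has norm at most $1$, and it occurs at pairs whose distance is at least $\rho^-/K$. Hence the new pair is admissible with constant $K/\rho^-$.

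In case $\mathcal S$, we change $T$ instead. Let $S_n'$ be $S_n$ shortened as in Lemma 3.2, with $\varepsilon=\varepsilon_n$. We claim that, for some $c_0\in(0,1/2]$ depending only on $h$,

$$\operatorname{dist}(S_n',S_j)>2c_0\varepsilon_n|\Delta_{n-1}|\qquad(m<n<M,\ 1\le j<M,\ j\ne n). \tag{3.14}$$

For $n=m+1$, the first coordinate gives this, since the $a_j$ decrease and $|\Delta_m|\le2(a_m-a_{m+1})$.

Let $n\ge m+2$. The segments with $j\le m$ lie in $|u|\ge a_m$. On $S_{m+1}$, $|u|$ is at least a constant times $\rho_{m+1}$. On $S_j$ with $j\ge m+2$, $|u|$ is comparable to $\rho_j$. So only the indices $j>m$ with $|j-n|=O(1)$ need attention.

Apply the similarity $\rho_n^{-1}\operatorname{diag}(1,U^{-n})$. The segments in question with $j\ge m+2$ then have endpoints within $O(\beta)$ of consecutive vertices of the fixed simple polygon $(0,y_i(\omega))$. If $S_{m+1}$ is among the segments in question, it starts within $O(\beta)$ of a vertex. Its direction is within $O(\beta)$ of the $z$-axis, which is perpendicular to the polygon. For small $\beta$, nonadjacent segments are therefore a fixed distance apart, and adjacent ones meet at an angle bounded below. This proves (3.14).

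Let $W_n$ be the set of points within distance $c_0\varepsilon_n|\Delta_{n-1}|$ of $S_n'$. By (3.14), these sets are pairwise disjoint, and $W_n$ misses every $S_j$ with $j\ne n$, $1\le j<M$. They lie in $0<|u|\le2a_m$.

Let $\overline G_n$ be the mean of $G'$ over $S_n$. Put $L_{m+1}=0$, and $L_n=(0,s_nU)$ for $n\ge m+2$. Then

$$\overline G_n=L_n+O(\varepsilon_n),\qquad G'=L_n+O(\varepsilon_n)\ \text{ on }W_n. \tag{3.15}$$

For $n\ge m+2$, this follows from (3.9). For $n=m+1$, recall that $\Psi'=O(\beta^2)$ and $\varepsilon_{m+1}\ge\beta^2$. The support of $\Gamma$ lies in $|u|\le\beta^2a_m$. It therefore misses $W_{m+1}$ and contains only a fraction $O(\beta^2)$ of $S_{m+1}$.

By (3.11), the map $\Lambda_n=B_n-\overline G_n$ annihilates $\Delta_{n-1}$. Its norm is less than $1$. Let $\psi_n$ be given by Lemma 3.2 for $S_n$, $\varepsilon_n$ and $\Lambda_n$. In (3.8), replace $G$ by $G+\sum_{m<n<M}\psi_n$. The values at $u_j$, $j<M$, do not change, and neither do the steps computed in Step 3. The mean derivative of the new map over $S_n$ is exactly $B_n$.

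By (3.15) and Lemma 3.2(ii), each row of the new derivative on $W_n$ is within $O(\varepsilon_n)$ of a convex combination of the corresponding rows of $L_n$ and $B_n$. Its norm is thus at most $\omega-\omega g_n+O(\beta g_n)$. By (3.13), the inequality $\|T'(x)\|\le2\|x\|$ is preserved for small $\beta$.

Finally, $g_n\ge(\rho^-/\rho_n)^\beta$ and $\beta\le1/2$. Lemma 3.2(iii) then gives

$$\|\psi_n''\|\le\frac K{\rho_n}\left(\frac{\rho_n}{\rho^-}\right)^{2\beta}\le\frac K{\rho^-}.$$

The supports are disjoint, so the new operator is admissible with constant $K/\rho^-$.

In both cases, (3.10) shows that the points (3.7) satisfy (2.4). By Theorem 2.3, equation (2.4) determines each iterate uniquely, so these points are the Secant iterates. Their limit is the fixed point $u=0$.

*Step 6. The last scalar equation.*

Choose $\nu\in\{M-5,\dots,M-2\}$ divisible by $4$. Let $\chi$ denote the first coordinate of $\hat v/\rho_\nu$, and let $\chi_n$ be its value at the $n$-th iterate. Then $\chi_\nu=1$. We claim that

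$$\chi_n\notin[.98,1.02]\qquad(n\ne\nu). \tag{3.16}$$

For $n\le m$, we have $\chi_n\le0$. For $n>\nu$, the claim follows from (2.1), since $\|u_\nu\|=\rho_\nu$. Now let $m<n<\nu$ and $\chi_n>0$. In case $\mathcal C$, $\chi_n\ge\theta^{-2}>1.4$. In case $\mathcal S$, we use

$$s_n\rho_n=\tfrac12(1-s_n^2)\rho_{n+1}.$$

This gives $\chi_{\nu-1}\le1/2$, while every earlier positive value is at least $.45\,\theta^{-4}>2$. So (3.16) holds.

Take a smooth function $\zeta_0$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Take a smooth function $\zeta_1$, supported in $[.98,1.02]$, with $\zeta_1(1)=1$. Add a variable $w$, put $t=(w-h/2)/\rho_\nu$, and append to $T$ the component

$$\frac h2+\min\{w,0\}^2+\varsigma\rho_\nu\,\zeta_0(t)\left(t^2+\zeta_1(\chi)\right),$$

where $\varsigma>0$ is small and depends only on $h$. The new row of $E$ is the mean derivative of this component.

The last term is supported where $w\ge h/4$. Its first derivative is $O(\varsigma)$, and its second derivative is $O(1/\rho_\nu)$. The enlarged pair is therefore admissible with constant $K/\rho^-$. The first $1+d$ coordinates of the iterates are unchanged, and the solution has $t=0$.

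On the segments $[x_0,x_1]$ and $[x_1,x_2]$ we have $\chi\le0$, so the new equation involves $w$ alone. If $\gamma=0$, then $t_1=0$. If $\gamma>0$ and $\rho^-$ is small, the new component equals $h/2$ on $[x_0,x_1]$ and has zero derivative there. In either case, $t_2=t_3=0$.

For $n\ge3$, as long as $|t_{n-1}|,|t_n|\le1$, equation (2.4) gives

$$\left(1-\varsigma(t_{n-1}+t_n)\right)t_{n+1}=\varsigma\,(f_{n+1}-t_{n-1}t_n), \tag{3.17}$$

where

$$f_{n+1}=\zeta_1(\chi_n)+\zeta_1[\chi_{n-1},\chi_n]\,(\chi_{n+1}-\chi_n)$$

and the bracket is the scalar divided difference. By (3.16), all these numbers vanish except

$$f_{\nu+1}=\frac{\chi_{\nu+1}-\chi_{\nu-1}}{\chi_\nu-\chi_{\nu-1}},\qquad f_{\nu+2}=\frac{\chi_{\nu+2}-\chi_{\nu+1}}{\chi_\nu-\chi_{\nu+1}}.$$

Up to $O(\beta)$, the vector $(\chi_{\nu-1},\dots,\chi_{\nu+2})$ equals

$$(-1/\theta,\,1,\,-\theta,\,\theta^2)\ \text{ in case }\mathcal C,\qquad(\omega/\theta,\,1,\,-\omega\theta,\,-\theta^2)\ \text{ in case }\mathcal S.$$

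In each case the four entries are distinct, because $\omega<\theta<1$. Thus $|f_{\nu+1}|$ and $|f_{\nu+2}|$ are comparable to $1$.

For small $\varsigma$, (3.17) now shows that $t_n=0$ for $2\le n\le\nu$, and that $|t_{\nu+1}|$ and $|t_{\nu+2}|$ are comparable to $\varsigma$. For $n\ge\nu+2$, it gives

$$\tfrac\varsigma2\,|t_{n-1}|\,|t_n|\le|t_{n+1}|\le1.$$

By induction, $\frac\varsigma2|t_{\nu+j}|\ge\exp(-Kp^j)$ for $j\ge1$. Consequently,

$$e_n\ge\rho_\nu\exp(-Kp^{\,n-\nu})\qquad(n>\nu). \tag{3.18}$$

*Step 7. Choice of the inner scale.*

The final pair is admissible with constant $K_2/\rho^-$, where $K_2$ depends only on $h$ and $\gamma$. For large $\kappa$, choose $\rho^-=K_2/\kappa$. By (3.5), $\theta^\nu\le K/\kappa$, so $p^{-\nu}\le K\kappa^{-\alpha}$.

For $n\le m$, we have $e_n\ge a_m\ge K^{-1}$. For $m<n\le\nu$, we have $e_n\ge\rho_n\ge K^{-1}\theta^n$. For $n>\nu$, we use (3.18) and $\rho_\nu\ge K^{-1}\theta^n$. This proves (3.3). $\diamondsuit$

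Theorems 2.3 and 3.3 together give (1.10). We record two consequences.

**Corollary 3.4.** *Assume (1.7), and fix one of the classes $\mathcal C$, $\mathcal S$.*

*(a) Let $q^\star$ be the infimum of the numbers $q>0$ for which (1.6) holds throughout the class, with some $C$ independent of $n$. Then*

$$K^{-1}\kappa^{-\alpha}\le1-q^\star\le K\kappa^{-\alpha}.$$

*This is true whether or not $C$ may depend on the triplet.*

*(b) For $0<\epsilon\le1/\ell_0$, let $N(\epsilon)$ be the least $n\ge0$ such that $\mathcal E_j\le\epsilon$ for all $j\ge n$. Then*

$$\left|N(\epsilon)-\frac{\log\min\{\kappa,\,1/(\ell_0\epsilon)\}}{\log(1/\theta)}-\frac{\log\log\left(3+1/(\ell\epsilon)\right)}{\log p}\right|\le K. \tag{3.19}$$

**Proof.** Take logarithms in (2.2) and (3.3), divide by $p^n$, and let $n\to\infty$. This gives

$$K^{-1}\kappa^{-\alpha}\le\log(1/q^\star)\le K\kappa^{-\alpha}.$$

Since $\kappa\ge1$, (a) follows.

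For (b), put $n^\star=\log\kappa/\log(1/\theta)$, so that $p^n\kappa^{-\alpha}=p^{\,n-n^\star}$. By (1.10), $\ell_0\mathcal E_n\le K\theta^n$ for all $n$, and $\ell_0\mathcal E_n\ge K^{-1}\theta^n$ for $n\le n^\star$. This proves (3.19) when $\ell\epsilon\ge1$. It also shows that $N(\epsilon)\ge n^\star-K$ when $\ell\epsilon<1$. For $n\ge n^\star$, (1.10) gives

$$\exp(-Kp^{\,n-n^\star})\le\ell\,\mathcal E_n\le K\exp(-K^{-1}p^{\,n-n^\star}).$$

Solving for $n$ proves (3.19) when $\ell\epsilon<1$. $\diamondsuit$

**Remark 3.5.** For $\ell\ge\ell_0$, the hypotheses of [2, Lemma 2.1] imply (1.7). They include $\eta\le c$ and, for some $q\in(0,1)$, the inequality

$$\ell c\,(1+q)+\ell_0c\left(\frac{2q^{1/\sqrt5}}{1-q^{(p-1)/\sqrt5}}+q^2+q\right)\le q.$$

The first term alone forces $\ell c<1/2$. Put $y=q^{(p-1)/\sqrt5}$ and divide by $q$. We obtain

$$1\ge\ell_0c\left(\frac{(1+q)^2}{q}+\frac2{y^2(1-y)}\right)\ge\frac{35}2\,\ell_0c.$$

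Hence $\ell_0c+\sqrt{8\ell_0\eta}<.74$.

**Remark 3.6.** We make no claim for $h>1/8$, and we do not determine the best constants $K$. The examples use the maximum norm, so smaller exponents may hold for scalar equations or in Hilbert spaces.

We end with two numerical illustrations.

**Example 3.7.** For the data $\ell_0=.1$, $\eta=.18$, $c=.185$ of [2, Remark 2.5], the left side of (1.7) is about $.398$. Estimate (1.6) therefore holds, with some $q<1$, for every $\ell\ge.1$. The table gives rounded values for these data and for the boundary of (1.7). The last column is the increase in the first logarithmic term of (3.19) when $\ell$ is multiplied by ten, as long as $\ell\epsilon\le1$.

| Data | Class | $\theta$ | $\alpha$ | Steps per factor of ten |
|---|---|---|---|---|
| Data of [2] | $\mathcal C$ | .0792 | .190 | .91 |
| Data of [2] | $\mathcal S$ | .0763 | .187 | .89 |
| $h=1/8$ | $\mathcal C$ | .8284 | 2.557 | 12.2 |
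| $h=1/8$ | $\mathcal S$ | .6408 | 1.081 | 5.2 |

At $h=1/8$, the secant equation thus shortens the worst-case linear phase by more than half for large $\kappa$. By Theorem 3.3, none of the four exponents can be lowered for its class.
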